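\documentclass[runningheads]{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{observation}[theorem]{Observation}

\title{Equal Shares: A Short Derivation of the Shapley Value for Prioritized Ride-Sharing and Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Shapley Value for Prioritized Ride-Sharing and Routing Games}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Passengers who share a vehicle from a common origin need a rule for dividing the fare, and the Shapley value is a standard choice. Levinger, Hazon and Azaria proved that this value can be computed in polynomial time when every group of passengers is dropped off according to one fixed order. Their proof counts permutations in five cases, and further coefficients are needed for routing games, in which the vehicle returns to the origin.

We give a proof that has no case analysis and counts no permutations. Each block of consecutive passengers is assigned a price, made up of four distances. One telescoping sum shows that dividing each price equally within its block yields the Shapley value. The argument covers one-way rides and routing games together. Given the distances, it produces the payments of all $n$ passengers in $O(n^2)$ arithmetic operations.
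\end{abstract}

\section{Introduction}

When several travelers leave an airport in one taxi, each of them lengthens the ride by an amount that depends on who else is on board. The Shapley value~\cite{shapley} resolves this dependence by letting the passengers join in a random order, and charging each one the expected extra cost that she causes. Its definition involves every subset of the passengers, so an efficient computation must exploit the structure of the costs.

Levinger, Hazon and Azaria~\cite{levinger} found such a computation for the \emph{prioritized ride-sharing problem}, in which the drop-off order is fixed in advance and the vehicle skips the stops of absent passengers. Their main theorem expresses each payment as a linear combination of distances, whose coefficients are rational and computable in polynomial time. They also sketched an extension to \emph{routing games}, in which the way back to the origin is paid for as well. These are Theorems~2 and~3 of their paper. The coefficients are found by sorting the pairs of stops into five types and counting, for each type, the permutations in which the pair contributes.

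In this paper we organize the computation around blocks of consecutive passengers. Every block has a price, and the detour caused by a joining passenger turns out to be the total price of the blocks in which she is the first to join. Thereafter we need only one fact about random orders: each of $k$ passengers is the first among them with probability $1/k$.

The fixed order is assumed throughout. We do not revisit the hardness result or the experiments of~\cite{levinger}, which concern rides without such an order.

Our contributions are the following:
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of~\cite{levinger}, with a single expression for all of its coefficients. The order need not be optimal, and the distances need not be symmetric or satisfy the triangle inequality.
\item We show that the same proof applies unchanged to routing games. In both settings, all payments are obtained from the distances in $O(n^2)$ arithmetic operations.
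\end{enumerate}

\section{Related Work}

Cost allocation along a fixed route was studied by Fishburn and Pollak~\cite{fishburn} and by Potters et al.~\cite{potters}. Derks and Kuipers~\cite{derks} showed how to find a core element of a routing game, when one exists, in quadratic time. Yengin~\cite{yengin} obtained the Shapley value for a variant with appointments, and Aziz et al.~\cite{aziz} studied proxies for it when each coalition uses its own optimal tour.

We know of no published proof of the theorem other than that of Levinger et al. Their counting can, however, be condensed with general tools. Cabello and Chan~\cite[Lemma~3]{cabello}, in their work on geometric games, use the probability $s!\,t!/(s+t+1)!$ that $s$ given players precede a player and $t$ others follow her. Alternatively, each possible leg of the route can be written as a rule of a marginal contribution net, and evaluated by the formulas of Ieong and Shoham~\cite{ieong} for positive and negative literals. Both approaches still work leg by leg. They rest on a permutation count, which has to be applied to the legs that a passenger creates and to those that she removes, with different parameters when a leg touches an end of the route. Our proof needs neither the count nor these distinctions.

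Our model is the solution of the airport problem by Littlechild and Owen~\cite{littlechild}, in which each runway segment is paid for equally by its users. Amano et al.~\cite[Proposition~2.1]{amano} prove this rule for rides along a line by writing a marginal cost as a telescoping sum. Levinger et al.\ remark that their problem calls for a technique different from that of the airport problem. We show that the airport argument suffices, provided that one telescopes in two indices.

The block prices also have a precedent. In line-graph games only blocks of consecutive players have nonzero Harsanyi dividends, and these dividends are second differences; see Owen~\cite{owen} and van den Brink et al.~\cite{brink}. In that language, our prices are the dividends of the dual game, which assigns to a set of passengers the distance saved by skipping them. We have not seen this connection used for the Shapley value of routing games. The proof below relies on none of the results mentioned in this section.

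\section{Preliminaries}

A set $U=\{1,\dots,n\}$ of passengers, numbered in drop-off order, leaves an origin $d_0$. Passenger $i$ travels to $d_i$, and every ride ends at a terminal $d_{n+1}$. We write $\delta_{p,q}$ for the distance from $d_p$ to $d_q$, so that $\delta_{p,p}=0$. In~\cite{levinger} the distances are lengths of shortest paths in a road network, and can be computed beforehand in polynomial time. Our identities hold for arbitrary real distances. In statements about running time we take them to be given rational numbers.

The cost of a set $S=\{s_1<\dots<s_k\}\subseteq U$ is the length of its route,
\[
v(S)=\sum_{j=0}^{k}\delta_{s_j,s_{j+1}},\qquad\text{where } s_0=0 \text{ and } s_{k+1}=n+1.
\]
In the prioritized ride-sharing problem the terminal is a dummy, with $\delta_{p,n+1}=0$ for all $p$. In a routing game it is the origin, so $\delta_{p,n+1}=\delta_{p,0}$. In both, $v(\emptyset)=\delta_{0,n+1}=0$.

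Let the passengers join in a uniformly random order, and let $P_i$ be the set of those who join before $i$. The joining order has no effect on the drop-off order. The Shapley value of passenger $i$ is
\[
\phi_i=\mathbb{E}\big[v(P_i\cup\{i\})-v(P_i)\big].
\]

\section{The Prioritized Ride-sharing Problem}

\subsection{Notation}

For $1\le a\le b\le n$, the \emph{block} $[a,b]$ is the set of passengers $\{a,\dots,b\}$. Its \emph{price}, which may be negative, is
\begin{equation}
\label{eq:price}
w_{a,b}=(\delta_{a,b+1}-\delta_{a,b})-(\delta_{a-1,b+1}-\delta_{a-1,b}).
\end{equation}

For example, take a one-way ride with two passengers, where $\delta_{0,1}=3$, $\delta_{1,2}=4$ and $\delta_{0,2}=5$. The prices are $w_{1,1}=2$, $w_{2,2}=4$ and $w_{1,2}=1$. If each block divides its price equally, the passengers pay $2.5$ and $4.5$, and together they cover the fare of~$7$.

\subsection{Computing the Shapley Value}

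We first show that this equal division is always the Shapley value.

\begin{lemma}
\label{lem:blocks}
For every passenger $i$, and whatever the distances to the terminal,
\begin{equation}
\label{eq:blocks}
\phi_i=\sum_{a=1}^{i}\sum_{b=i}^{n}\frac{w_{a,b}}{b-a+1}.
\end{equation}
\end{lemma}
\begin{proof}
Fix a joining order, and let $l<i<r$ be the elements of $P_i\cup\{0,n+1\}$ nearest to $i$ on either side. When $i$ joins, the leg from $d_l$ to $d_r$ is replaced by two legs through $d_i$. Using $\delta_{i,i}=0$, and telescoping first in $a$ and then in $b$, we get
\begin{align*}
v(P_i\cup\{i\})-v(P_i)
&=(\delta_{i,r}-\delta_{i,i})-(\delta_{l,r}-\delta_{l,i})\\
&=\sum_{a=l+1}^{i}\big[(\delta_{a,r}-\delta_{a,i})-(\delta_{a-1,r}-\delta_{a-1,i})\big]
=\sum_{a=l+1}^{i}\,\sum_{b=i}^{r-1}w_{a,b}.
\end{align*}
The last sum runs over the blocks that contain $i$ and no member of $P_i$, that is, the blocks in which $i$ is the first to join. By symmetry, $i$ is the first in a block $[a,b]$ containing her with probability $1/(b-a+1)$. Taking expectations gives~\eqref{eq:blocks}.
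\qed
\end{proof}

The main theorem of~\cite{levinger} follows by collecting terms.

\begin{theorem}[Levinger, Hazon and Azaria]
\label{thm:main}
In the prioritized ride-sharing problem, every passenger $i$ has Shapley value
\[
\phi_i=\sum_{\substack{0\le p\le i\le q\le n\\ p\ne q}}\beta^i_{p,q}\,\delta_{p,q},
\]
where the coefficients $\beta^i_{p,q}$ are rational and computable in polynomial time. Explicitly,
\begin{equation}
\label{eq:beta}
\beta^i_{p,q}=h_{p,q-1}-h_{p,q}-h_{p+1,q-1}+h_{p+1,q},
\end{equation}
where $h_{a,b}=1/(b-a+1)$ if $1\le a\le i\le b\le n$, and $h_{a,b}=0$ otherwise.
\end{theorem}
\begin{proof}
Substitute~\eqref{eq:price} into~\eqref{eq:blocks}. Only distances $\delta_{p,q}$ with $p\le i\le q$ occur, and the four terms of~\eqref{eq:price} contribute the four terms of~\eqref{eq:beta}, in that order. The distances $\delta_{i,i}$ and $\delta_{p,n+1}$ are zero and can be dropped.
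\qed
\end{proof}

Since Lemma~\ref{lem:blocks} allows any terminal, round trips require no further argument.

\begin{theorem}[Levinger, Hazon and Azaria]
\label{thm:routing}
There is a polynomial-time algorithm for the Shapley value of a routing game.
\end{theorem}
\begin{proof}
Evaluate~\eqref{eq:blocks}, which has at most $n^2$ terms, with $d_{n+1}=d_0$.
\qed
\end{proof}

\subsection{Consequences of the Formula}

The proofs are now complete, and we turn to what else can be read from them. Evaluating~\eqref{eq:blocks} separately for each passenger takes $\Theta(n^3)$ operations in total. A factor of $n$ can be saved, because the sums for consecutive passengers differ in only $n$ terms.

\begin{observation}
In the prioritized ride-sharing problem and in routing games, all $n$ Shapley values can be computed from the distances by $O(n^2)$ arithmetic operations on numbers of polynomial length.
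\end{observation}
\begin{proof}
Put $\phi_0=0$. In passing from $i-1$ to $i$, the sum~\eqref{eq:blocks} gains the blocks that start at $i$ and loses those that end at $i-1$. Hence
\[
\phi_i=\phi_{i-1}+\sum_{b=i}^{n}\frac{w_{i,b}}{b-i+1}-\sum_{a=1}^{i-1}\frac{w_{a,i-1}}{i-a},
\]
which takes $O(n)$ operations for each $i$. If $Q$ is the least common denominator of the distances, then $n!\,Q$ is a common denominator of all the numbers involved, so their lengths are polynomial.
\qed
\end{proof}

For comparison with~\cite{levinger}, Table~\ref{tab:beta} lists the values of~\eqref{eq:beta}. For instance, when $0<p<i<q\le n$ and $m=q-p$, the coefficient is $\frac1m-\frac1{m+1}-\frac1{m-1}+\frac1m$. The columns with $q\le n$ contain the five coefficients that are counted separately in~\cite{levinger}. The last column contains the two that are added there for routing games, where the distances $\delta_{p,n+1}$ are kept.

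\begin{table}
\centering
\setlength{\tabcolsep}{1em}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|ccc}
\hline
 & $q=i$ & $i<q\le n$ & $q=n+1$\\
\hline
$p=0$ & $\frac{1}{m}$ & $-\frac{1}{(m-1)m}$ & --\\
$0<p<i$ & $\frac{1}{m(m+1)}$ & $-\frac{2}{(m-1)m(m+1)}$ & $-\frac{1}{(m-1)m}$\\
$p=i$ & -- & $\frac{1}{m(m+1)}$ & $\frac{1}{m}$\\
\hline
\end{tabular}
\caption{The coefficients $\beta^i_{p,q}$, with $m=q-p$. A dash marks a distance that is zero in both settings.}
\label{tab:beta}
\end{table}

Finally, consider a one-way ride along a line, with $d_j$ at position $x_j$ and $0=x_0\le x_1\le\dots\le x_n$. Then~\eqref{eq:price} gives $w_{a,b}=0$ for $b<n$, and $w_{a,n}=x_a-x_{a-1}$. Lemma~\ref{lem:blocks} thus becomes
\[
\phi_i=\sum_{a=1}^{i}\frac{x_a-x_{a-1}}{n-a+1},
\]
the airport formula of Littlechild and Owen~\cite{littlechild}.

\section{Conclusions}

When the drop-off order is fixed, the Shapley value of a shared ride has a description as plain as that of the airport problem: every block of consecutive passengers divides one price equally. This description follows from a single telescoping sum, and it gives the theorems of Levinger et al.\ for one-way rides and for round trips together.

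A natural direction for future work is a ride in which each passenger also has her own pick-up location, and all stops are visited in a fixed order. A joining passenger then changes the route in two places, and it would be interesting to know whether an equally short description of the payments exists.

\end{document}
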